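# Fine-Tuning on Randomly Ordered Convex Tasks: Worst-Case Forgetting for Every Training Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

For linear models, presenting jointly realizable tasks in random order prevents catastrophic forgetting, even when every task is trained to convergence. The known dimension-free proofs treat a whole task as one step of stochastic gradient descent (SGD), which is not possible for general convex losses. We determine what happens for $\beta$-smooth convex tasks. Suppose that $k$ tasks are drawn from a collection of $N$, with or without replacement, and that each receives $K$ gradient steps of size $1/\beta$. We prove that the normalized worst-case expected forgetting is
$$r=\min\Big\{1,\ \frac{\log 2K}{k},\ \sqrt{N/k}\Big\}$$
up to a factor $O(\log^3(2/r))$, and up to a constant when $K=\infty$. Every polynomial budget therefore gives the near-optimal rate $\tilde O(1/k)$, while training to convergence can forget catastrophically despite the random order. Forgetting vanishes uniformly if and only if $\min\{N,\log K\}=o(k)$.

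## 1 Introduction

In continual learning, a model is trained on one task after another and should retain what it learned earlier. We study the following *jointly realizable* formulation:
$$\text{Find } x^*\in\mathbb R^d \text{ such that } f_i(x^*)=\min f_i=0\quad\text{for all } i\in[N]. \tag{1}$$
Each task loss $f_i:\mathbb R^d\to\mathbb R$ is convex and $\beta$-smooth, and we assume that a solution $x^*$ exists. Examples include overparameterized regression with the squared or Huber loss and separable classification with the squared hinge loss.

The basic method for (1) is *fine-tuning*. In round $t$ the learner receives a task $i_t$ and takes $K$ gradient steps on it:
$$x^t=T_{i_t}x^{t-1},\qquad T_i:=(I-\eta\nabla f_i)^K,\qquad 0<\eta\le 1/\beta. \tag{2}$$
We allow $K=\infty$. In that case $T_ix$ is the limit of gradient descent started at $x$, which exists and minimizes $f_i$ [Bauschke and Combettes, 2011]. *Forgetting* is the average loss of $x^k$ on the $k$ tasks seen so far. It is called *catastrophic* if its worst case does not tend to zero as $k$ grows.

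For least squares, Evron et al. [2022] showed that an adversarial order can be catastrophic. Evron et al. [2026] showed that a random order cannot be, even if no task is repeated. Their dimension-free rate $O(k^{-1/4})$ was improved by Attia et al. [2025] and Dereziński and Dong [2026]. With replacement it now stands at the optimal $O(1/k)$; see Schliserman and Koren [2026] and the references there. Levinstein et al. [2025] treated least squares with finite budgets $K$. For general smooth convex losses, the strongest result is the $O(\log^3k/k)$ last-iterate bound of Schliserman and Koren [2026] for SGD, which is the case $K=1$.

These results leave open whether a random order protects fine-tuning on convex tasks when $K\ge2$. There are two obstacles. First, the reductions to SGD need $I-T_i$ to be a gradient field. This fails in general already for $K=2$, because the Hessians at consecutive iterates need not commute [cf. Charles and Rush, 2022]. Second, bounds for random projections do not cover $K=\infty$, because gradient descent need not converge to the nearest minimizer. We know of no dimension-free rate for $K\ge2$ at step size $1/\beta$, and of no counterexample.

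**Main Contributions.**

- We show that $I-T_i$ satisfies a co-coercivity inequality around $x^*$ that deteriorates only *logarithmically* in $K$ (Proposition 3.1).
- We prove that forgetting is $\tilde O(\log(2K)/k)$ for every exchangeable ordering, whatever $N$ and $d$ are (Theorem 4.1). With replacement it is also $O(\sqrt{N/k})$, whatever $K$ is (Theorem 4.3).
- We prove a lower bound that matches the smaller of these rates, up to the logarithmic factor in the first, for every step size $\eta\le1/\beta$ (Theorem 5.1).
- In particular, one randomly ordered pass with training to convergence can be catastrophic (Corollary 5.3). The conclusion known for linear models is thus false for convex tasks, and early stopping restores it.

## 2 Random Orderings: Measuring Forgetting in Problem (1)

**Definition 2.1 (Orderings).** An ordering $(i_1,\dots,i_k)$ is *with replacement* if its entries are independent and uniform on $[N]$. It is *without replacement* if $k\le N$ and it is a uniformly random list of distinct tasks. Both are *exchangeable*: for any distinct positions $t_1,\dots,t_m$, the list $(i_{t_1},\dots,i_{t_m})$ has the law of $(i_1,\dots,i_m)$.

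**Definition 2.2 (Forgetting).** The expected forgetting and the expected next-task loss are
$$\mathcal F_k:=\mathbb E\Big[\frac1k\sum_{t=1}^kf_{i_t}(x^k)\Big],\qquad \ell_t:=\mathbb E f_{i_{t+1}}(x^t).$$

With replacement, $\ell_t=\mathbb E\bar f(x^t)$ for the average loss $\bar f:=\frac1N\sum_if_i$. Some authors subtract $f_{i_t}(x^t)$ from each term of $\mathcal F_k$. Remark 5.4 covers that variant.

The budget enters through the *training time* $\tau$ and its logarithm:
$$\tau:=\eta\beta K,\qquad \Lambda:=1+\ln(1+\tau).$$
We assume $\tau\ge1$, which can be arranged by enlarging $\beta$, and we write $D:=\|x^0-x^*\|$.

Replacing $f_i(x)$ by $f_i(x^*+Dx)/(\beta D^2)$ and $\eta$ by $\eta\beta$ reduces everything to $\beta=D=1$ and $x^*=0$. We use this normalization in Section 3 and in the proofs. The iterates then stay in the unit ball, so every loss is at most $1/2$.

## 3 Co-coercivity of Fine-Tuning and Connection to Other Conditions

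Fix one task $f$ with update map $T$. Let $x_0=x$ and $x_{j+1}=x_j-\eta\nabla f(x_j)$. We define the *progress* and the *gradient path* by
$$\delta(x):=\|x\|^2-\|Tx\|^2,\qquad G(x):=\big(\sqrt\eta\,\nabla f(x_j)\big)_{0\le j<K},$$
where $G(x)$ carries the $\ell_2$ norm.

**Proposition 3.1 (Co-coercivity around $x^*$).** If $K<\infty$, then $\|x-Tx\|^2\le\Lambda\,\delta(x)$ for all $x$.

**Connection to other conditions.** Put $\xi_i:=I-T_i$. Rearranging Proposition 3.1 and averaging over $i$ gives
$$\mathbb E_i\|\xi_i(x)\|^2\le\frac{2\Lambda}{1+\Lambda}\,\langle\mathbb E_i\xi_i(x),\,x-x^*\rangle .$$
This is the expected co-coercivity condition of Loizou et al. [2021], which does not require the operators to be gradients. Update (2) is a unit step along $-\xi_{i_t}$, so what matters is how far the constant lies below $2$. Viewing $T$ as a composition of $K$ averaged maps gives a margin of order $1/K$ at $\eta=1$. Proposition 3.1 gives a margin of order $1/\log K$.

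The proposition compares $x$ with the solution only. To compare two arbitrary points, we use the gradient path in place of $\xi$.

**Lemma 3.2.** The following hold for all $x,y$, with $K<\infty$ in (d) and (e).

- (a) $\|G(x)-G(y)\|^2\le\|x-y\|^2-\|Tx-Ty\|^2$. In particular, $T$ is nonexpansive and $\|G(x)\|^2\le\delta(x)$.
- (b) $f(x)-f(Tx)\le\|G(x)\|^2$ and $f(Tx)\le\delta(x)/(2\tau)$. In particular, $f(x)\le\frac32\delta(x)$.
- (c) $\|T^2x-Tx\|^2\le2\delta(x)$.
- (d) $\|Tx-y\|^2\le\|x-y\|^2-2\tau\,(f(Tx)-f(y))$.
- (e) $\|Tx-y\|^2\le\|x-y\|^2+\Lambda\,\delta(x)+(\Lambda+1)\,\delta(y)$.

## 4 Upper Bounds: Early Stopping and Repetition

Two separate mechanisms prevent forgetting. The first is a limited budget.

**Theorem 4.1 (Limited budget).** Let the ordering be exchangeable and let $k\ge4\Lambda$. Then the iterates of (2) satisfy
$$\max\{\ell_{k-1},\mathcal F_k\}\le25\,\beta D^2\,\frac{\Lambda}{k}\,\log_2^3\frac k\Lambda .$$

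The bound does not involve $N$ or $d$, and the step size need not shrink with $K$ or $k$. The proof combines Section 3 with the block-deletion and multiscale argument of Schliserman and Koren [2026].

**Corollary 4.2 (Polynomial budgets).** If $\eta=1/\beta$ and $K\le k^{O(1)}$, then $\mathcal F_k=O(\beta D^2\log^4k/k)$, with or without replacement.

For $K=1$ and $\eta=1/\beta$, Theorem 4.1 recovers the rate $O(\log^3k/k)$ of Schliserman and Koren [2026]. It also gives this rate without replacement, where the bound of Attia et al. [2025] at this step size is $O(1/\sqrt k)$.

The second mechanism is repetition of tasks.

**Theorem 4.3 (Repeated tasks).** Let the ordering be with replacement. For every $K\le\infty$ and $k\ge1$,
$$\max\{\mathbb E\bar f(x^k),\mathcal F_k\}\le5\,\beta D^2\sqrt{N/k}.$$

## 5 Lower Bound and the Worst-Case Rate

### 5.1 A Matching Family of Tasks

Throughout this section,
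$$r:=\min\Big\{1,\ \frac\Lambda k,\ \sqrt{\frac Nk}\Big\}.$$

**Theorem 5.1 (Lower bound).** There is an absolute constant $c>0$ with the following property. Let $k,N\ge2$, $\beta,D>0$, $0<\eta\le1/\beta$ and $K\le\infty$, with $\tau\ge1$. There are an instance of (1) in dimension $d\le k^2+2N+1$ and a point $x^0$ with $\|x^0-x^*\|=D$ such that
$$\min\{\mathbb E\bar f(x^k),\mathcal F_k\}\ge c\,\beta D^2\,r .$$
This holds with replacement and, if $k\le N$, also without replacement.

In the construction, part of the parameter vector acts as a clock that advances by about $\omega$ whenever the task changes. Gradient descent makes this advance along $L\approx\min\{k,\log\tau\}$ short segments, at geometrically decreasing speeds. Each task adds only $O(\omega/L)$ to the *squared* error of the clock, so a clock of speed $\omega\approx L/k$ survives $k$ rounds. Near round $k$ it enters a region where training on any task makes all the others incur loss. This phase must last about $1/\omega+\sqrt{k/N}$ rounds, and the loss is of the order of the reciprocal of that length.

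### 5.2 The Worst-Case Rate and its Special Cases

Let $\mathcal F_k^*$ be the supremum of $\mathcal F_k/(\beta D^2)$ over all dimensions, all instances with $N$ tasks and all starting points. Here $\eta\beta$, $K$ and one of the two orderings are fixed, and $k,N\ge2$.

**Corollary 5.2 (Worst-case rate).** We have
$$c\,r\le\mathcal F_k^*\le25\,r\log_2^3(2/r).$$
If $N$ and $\tau$ vary with $k$, then $\mathcal F_k^*\to0$ if and only if $\min\{N,\log\tau\}=o(k)$.

The lower bound is Theorem 5.1. For $r>1/4$ the upper bound follows from $\mathcal F_k^*\le1/2$. For $r\le1/4$ it follows from Theorem 4.1 or Theorem 4.3, since $N<k$ is possible only with replacement.

**Corollary 5.3 (Training to convergence).** If $K=\infty$, or more generally if $\Lambda\ge\min\{k,\sqrt{Nk}\}$, then
$$\mathcal F_k^*=\Theta\big(\min\{1,\sqrt{N/k}\}\big).$$

Thus one randomly ordered pass over $N=k$ convex tasks can end with forgetting $\Omega(\beta D^2)$. Even two convex tasks can force the rate $k^{-1/2}$. Table 1 compares these results with earlier ones.

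**Table 1.** Dimension-free rates for $\eta=1/\beta$, with replacement. The first three rows are in Schliserman and Koren [2026].

| Tasks | Update | Rate |
|---|---|---|
| Least squares | $K=\infty$ | $O(1/k)$ |
| Convex sets | Exact projection | $\tilde O(1/k)$ |
| Smooth convex | $K=1$ | $\tilde O(1/k)$ |
| Smooth convex (**this work**) | Any $K$ | $\tilde\Theta(\min\{1,\log(2K)/k,\sqrt{N/k}\})$ |
| Smooth convex (**this work**) | $K=\infty$ | $\Theta(\min\{1,\sqrt{N/k}\})$ |

The tildes hide powers of $\log k$ only.

**Remark 5.4.** Lemma 3.2(b) gives $\frac1k\sum_tf_{i_t}(x^t)\le\beta D^2/(2\tau k)$, and $r\ge1/k$. Suppose forgetting is defined as the average *increase* $f_{i_t}(x^k)-f_{i_t}(x^t)$. Then our upper bounds are unchanged, and the lower bound holds with constant $c/2$ once $\tau\ge1/c$.

## 6 Conclusion and Future Directions of Research

A random order protects fine-tuning on convex tasks exactly when the collection is small relative to $k$ or the training time is subexponential in $k$.

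When $\Lambda/k$ is the smallest term in $r$, our bounds differ by a factor of order $\log^3(2k/\Lambda)$, and we do not close this gap. The hard tasks are built for a given horizon and step size and are not generalized linear losses. It would be useful to know which standard losses show the same behavior, and whether the results persist with stochastic gradients inside each task.

## References

- A. Attia, M. Schliserman, U. Sherman, T. Koren. Fast last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2507.11274, 2025.
- H. Bauschke, P. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, 2011.
- M. Berry. Quantal phase factors accompanying adiabatic changes. *Proc. R. Soc. A*, 1984.
- J. Bolte, E. Pauwels. Curiosities and counterexamples in smooth convex optimization. *Math. Program.*, 2022.
- X. Cai, J. Diakonikolas. Last iterate convergence of incremental methods as a model of forgetting. ICLR, 2025.
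- R. Cao, Y. Cheng, L. Shen. Formalizing forgetting: Theory of forgetting for online continual learning. arXiv:2610.14787, 2026.
- Z. Charles, K. Rush. Iterated vector fields and conservatism, with applications to federated learning. ALT, 2022.
- M. Dereziński, X. Dong. Last-iterate convergence of randomized Kaczmarz and SGD with greedy step size. arXiv:2604.09909, 2026.
- E. Durand-Cartagena, A. Lemenant. Self-contracted curves are gradient flows of convex functions. *Proc. AMS*, 2019.
- I. Evron, E. Moroshko, R. Ward, N. Srebro, D. Soudry. How catastrophic can catastrophic forgetting be in linear regression? COLT, 2022.
- I. Evron, E. Moroshko, G. Buzaglo, M. Khriesh, B. Marjieh, N. Srebro, D. Soudry. Continual learning in linear classification on separable data. ICML, 2023.
- I. Evron, R. Levinstein, M. Schliserman, U. Sherman, T. Koren, D. Soudry, N. Srebro. From continual learning to SGD and back: Better rates for continual linear models. ALT, 2026.
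- C. Gupta, S. Balakrishnan, A. Ramdas. Path length bounds for gradient descent and flow. *JMLR*, 2021.
- M. Hardt, B. Recht, Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. ICML, 2016.
- H. Jung, H. Cho, C. Yun. Convergence and implicit bias of gradient descent on continual linear classification. ICLR, 2025.
- R. Levinstein, A. Attia, M. Schliserman, U. Sherman, T. Koren, D. Soudry, I. Evron. Optimal rates in continual linear regression via increasing regularization. NeurIPS, 2025.
- N. Loizou, H. Berard, G. Gidel, I. Mitliagkas, S. Lacoste-Julien. Stochastic gradient descent-ascent and consensus optimization for smooth games: Convergence analysis under expected co-coercivity. NeurIPS, 2021.
- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- M. Schliserman, G. Buzaglo, I. Evron, D. Soudry. Convergence of continual learning in homogeneous deep networks. arXiv:2606.30559, 2026.
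- M. Schliserman, T. Koren. Near-optimal last-iterate convergence of SGD in the smooth interpolation regime. arXiv:2610.25469, 2026.
- O. Shamir, T. Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. ICML, 2013.
- G. Zheng et al. Fine-grained analysis of catastrophic forgetting in continual learning via algorithmic stability. arXiv:2610.31551, 2026.

# Supplementary Material

Appendix A proves the single-task inequalities, Appendix B the upper bounds and Appendix C the lower bound. Appendix D discusses further literature.

## A Proofs of Results on Co-coercivity of Fine-Tuning

Write $g_j:=\nabla f(x_j)$. For convex $1$-smooth $f$ and $\eta\le1$, we use two standard facts [Nesterov, 2004, Theorem 2.1.5]:
$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\tfrac12\|\nabla f(y)-\nabla f(x)\|^2, \tag{3}$$
$$f(x_{j+1})\le f(x_j)-\tfrac\eta2\|g_j\|^2. \tag{4}$$

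### A.1 Proof of Proposition 3.1

Taking $y=0$ in (3) gives $\langle g_j,x_j\rangle\ge f(x_j)+\frac12\|g_j\|^2$. Hence
$$\|x_j\|^2-\|x_{j+1}\|^2\ge2\eta f(x_j)+\eta(1-\eta)\|g_j\|^2. \tag{5}$$
By (4) and $f\ge0$, we have $f(x_j)\ge\frac\eta2\sum_{j\le m<K}\|g_m\|^2$. Substituting this in (5) and summing over $j<K$ gives
$$\delta(x)\ge\sum_{m<K}\eta(1+\eta m)\|g_m\|^2. \tag{6}$$
By Cauchy–Schwarz,
$$\|x-Tx\|^2=\Big\|\sum_{m<K}\eta g_m\Big\|^2\le\delta(x)\sum_{m<K}\frac\eta{1+\eta m}\le\big(\eta+\ln(1+\tau)\big)\,\delta(x)\le\Lambda\,\delta(x).\qquad\blacksquare$$

### A.2 Proof of Lemma 3.2

**(a)** Let $y_j$ be the gradient descent iterates started at $y$. Adding (3) to the same inequality with the points exchanged gives
$$\langle g_j-\nabla f(y_j),x_j-y_j\rangle\ge\|g_j-\nabla f(y_j)\|^2.$$
Since $2\eta-\eta^2\ge\eta$,
$$\|x_{j+1}-y_{j+1}\|^2\le\|x_j-y_j\|^2-\eta\|g_j-\nabla f(y_j)\|^2. \tag{7}$$
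Sum over $j<K$. The last claim is the case $y=0$.

**(b)** Convexity gives $f(x_j)-f(x_{j+1})\le\eta\|g_j\|^2$, and summing proves the first claim. For finite $K$, summing (5) and using (4) gives $\delta(x)\ge2\tau f(Tx)$. For $K=\infty$ we have $f(Tx)=0$. The last claim follows from (a) and $\tau\ge1$.

**(c)** If $K=\infty$, then $T^2=T$. Otherwise, (7) with $y=x_1$ shows that $\|g_j\|$ is nonincreasing, so $\|T^2x-Tx\|\le\tau\|g_K\|$. By (6),
$$\delta(x)\ge\eta^2\sum_{m<K}(m+1)\|g_K\|^2\ge\tfrac12\tau^2\|g_K\|^2.$$

**(d)** By convexity and (4),
$$\|x_{j+1}-y\|^2-\|x_j-y\|^2\le-2\eta\big(f(x_j)-f(y)\big)+\eta^2\|g_j\|^2\le-2\eta\big(f(x_{j+1})-f(y)\big).$$
Sum over $j<K$ and use $f(x_{j+1})\ge f(Tx)$.

**(e)** Expanding the squares gives
$$\|Tx-y\|^2-\|x-y\|^2=\big[\|Tx-Ty\|^2-\|x-Ty\|^2\big]+2\langle Tx-x,\,Ty-y\rangle .$$
By (d) with comparison point $Ty$, and then (b), the bracket is at most $2\tau f(Ty)\le\delta(y)$. By Proposition 3.1, the last term is at most $\Lambda\delta(x)+\Lambda\delta(y)$. $\blacksquare$

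## B Proofs of the Upper Bounds

Let $\delta_i$ and $G_i$ denote the progress and gradient path of task $i$. Put
$$d_t:=\mathbb E\,\delta_{i_{t+1}}(x^t),\qquad a_t:=\big(\mathbb E\|G_{i_{t+1}}(x^t)\|^2\big)^{1/2}.$$
Telescoping and Lemma 3.2(a,b) give
$$\sum_td_t\le1,\qquad a_t^2\le d_t,\qquad \ell_t\le\tfrac32d_t. \tag{8}$$

### B.1 Proof of Theorem 4.1

Let $\rho:=\Lambda/k\le1/4$, and let $H=2^J$ be the largest power of two not exceeding $1/(4\rho)$. Then
$$1/(8\rho)<H\le k/4,\qquad 1+J\le\log_2(1/\rho).$$
Steps 1–4 follow the scheme of Schliserman and Koren [2026], with the gradient path in the role of the stochastic gradient.

**Step 1: displacement.** Fix an integer $1\le h\le H$. For $s\le t<k$, exchangeability shows that $(x^s,i_{t+1})$ has the law of $(x^s,i_{s+1})$. Apply Lemma 3.2(e) to task $i_{t+1}$ with $x=x^t$ and $y=x^s$, and sum over $t$:
$$\mathbb E\|x^{s+h}-x^s\|^2\le\Lambda\sum_{t=s}^{s+h-1}d_t+(\Lambda+1)\,h\,d_s .$$
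By (8), the right-hand sides for $s=0,\dots,\lfloor k/2\rfloor$ sum to at most $3\Lambda h$. Hence some $s=s(h)\le k/2$ satisfies
$$\mathbb E\|x^{s+h}-x^s\|^2\le6\rho h.$$

**Step 2: deleting a block.** For this $s$, set $\tilde x^s:=x^s$ and $\tilde x^{t+1}:=T_{i_{t+h+1}}\tilde x^t$ for $s\le t\le k-h-1$. By exchangeability, $(\tilde x^t,i_{t+h+1})$ has the law of $(x^t,i_{t+1})$. The reverse triangle inequality in $L^2$ and Lemma 3.2(a) give
$$\begin{aligned}(a_{t+h}-a_t)^2&\le\mathbb E\|G_{i_{t+h+1}}(x^{t+h})-G_{i_{t+h+1}}(\tilde x^t)\|^2\\&\le\mathbb E\|x^{t+h}-\tilde x^t\|^2-\mathbb E\|x^{t+h+1}-\tilde x^{t+1}\|^2 .\end{aligned}$$
Summing over $t\ge s$ and using Step 1,
$$\sum_{k/2\le t\le k-h-1}(a_{t+h}-a_t)^2\le6\rho h. \tag{9}$$

**Step 3: dyadic averages.** Fix $n$ with $k-H\le n\le k-1$, and let $M_h:=\frac1h\sum_{t=n-h+1}^na_t$. For $h=1,2,4,\dots,H/2$,
$$|M_h-M_{2h}|=\frac1{2h}\Big|\sum_{t=n-2h+1}^{n-h}(a_{t+h}-a_t)\Big|\le\sqrt{3\rho/2}.$$
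Here we used Cauchy–Schwarz and (9), which applies because $n-2h+1>k-2H\ge k/2$. By (8), $M_H\le H^{-1/2}\le\sqrt{8\rho}$. Since $a_n=M_1$,
$$a_n^2\le A:=8\rho(1+J)^2\qquad\text{for all }k-H\le n\le k-1.$$

**Step 4: from gradient paths to losses.** By Lemma 3.2(b,d),
$$2\tau\big(f(x)-\|G(x)\|^2-f(y)\big)\le\|x-y\|^2-\|Tx-y\|^2 .$$
Fix $1\le m\le H$. Apply this to task $i_{t+1}$ with $x=x^t$ and $y=x^{k-m}$, take expectations, and sum over $k-m\le t\le k-1$. The right-hand side telescopes to a nonpositive number. With $S_m:=\frac1m\sum_{t=k-m}^{k-1}\ell_t$, we obtain $\ell_{k-m}\ge S_m-A$.

We now use suffix averaging [Shamir and Zhang, 2013]. For $2\le m\le H$,
$$(m-1)S_{m-1}=mS_m-\ell_{k-m}\le(m-1)S_m+A .$$
By (8), $S_H\le 3/(2H)\le12\rho$. Therefore
$$\ell_{k-1}=S_1\le S_H+A\sum_{m=1}^{H-1}\frac1m\le12\rho+AJ\le12\rho(1+J)^3 .$$

**Step 5: from the next task to the seen tasks.** This is a stability argument, as in Hardt et al. [2016] and Evron et al. [2026]. Fix $t\in[k]$, and let $\hat x$ be the final iterate when round $t$ is skipped. Then $(\hat x,i_t)$ has the law of $(x^{k-1},i_k)$, and nonexpansiveness gives $\|x^k-\hat x\|\le\|x^t-x^{t-1}\|$.

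Smoothness and $\|\nabla f\|^2\le2f$ imply $f(x)\le2f(y)+\|x-y\|^2$. By Proposition 3.1,
$$\mathbb Ef_{i_t}(x^k)\le2\ell_{k-1}+\Lambda d_{t-1}.$$
Averaging over $t$ yields $\mathcal F_k\le2\ell_{k-1}+\rho\le25\rho(1+J)^3$. $\blacksquare$

### B.2 Proof of Theorem 4.3

Extend the ordering by one independent draw $i_{k+1}$. Let $S$ be uniform on $[k]$ and independent of the ordering. Form a list of length $k+1$ from $(i_1,\dots,i_k)$ by repeating entry $S$ immediately, and let $x'$ be the output of fine-tuning on this list.

By nonexpansiveness, Lemma 3.2(c) and (8),
$$\mathbb E\|x'-x^k\|^2\le\mathbb E\|T_{i_S}^2x^{S-1}-T_{i_S}x^{S-1}\|^2\le2/k .$$
Both points lie in the unit ball, so $\mathbb E\|x^k\|^2-\mathbb E\|x'\|^2\le2\sqrt{2/k}$.

With respect to the uniform law on $[N]^{k+1}$, the new list has density
$$w\mapsto\frac Nk\,\#\{s\in[k]:w_s=w_{s+1}\}.$$
Under the uniform law this count is $\mathrm{Bin}(k,1/N)$, so the density has variance $(N-1)/k$. The total variation distance between the two laws is thus at most $\frac12\sqrt{(N-1)/k}$. Squared norms lie in $[0,1]$, so this also bounds $\mathbb E\|x'\|^2-\mathbb E\|x^{k+1}\|^2$.

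Adding the two estimates and applying Cauchy–Schwarz,
$$d_k\le\frac{2\sqrt2+\frac12\sqrt{N-1}}{\sqrt k}\le3\sqrt{N/k}.$$
By (8), $\mathbb E\bar f(x^k)=\ell_k\le\frac92\sqrt{N/k}$.

Finally, let $\pi_i$ be the frequency of task $i$ among $i_1,\dots,i_k$. Then $\mathbb E|\pi_i-1/N|\le(Nk)^{-1/2}$ and $f_i(x^k)\le\frac12$, so
$$\mathcal F_k=\mathbb E\sum_i\pi_if_i(x^k)\le\mathbb E\bar f(x^k)+\tfrac12\sqrt{N/k}\le5\sqrt{N/k}.\qquad\blacksquare$$

## C Proof of the Lower Bound

We construct $1$-smooth tasks with $x^*=0$ and $1\le\|x^0\|^2\le2$. Rescaling then proves Theorem 5.1.

If $\tau<8$, take $d=1$, $x^0=1$ and $f_i(x)=x^2/(4\tau k)$ for all $i$. Bernoulli's inequality gives $x^k\ge1/2$. Every loss is therefore at least $1/(128k)\ge\Lambda/(512k)$.

From now on $\tau\ge8$. Set
$$L:=\min\{k,\lfloor\log_2\tau\rfloor-2\},\qquad\omega:=\frac L{12000\,k},\qquad\theta^2:=4\pi\omega,\qquad\varepsilon:=\frac{51\,\omega}{L^2},$$
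with $L=k$ if $\tau=\infty$. Then $L\ge1$, $L\ge\min\{k,\Lambda/4\}$ and $7\varepsilon Lk\le1/32$.

### C.1 The Clock and the Reference Paths

Regard the space of square-integrable functions $[0,\omega]\to\mathbb C^2$, with measure $ds/\omega$, as a real Hilbert space. For $a\in\mathbb R$ define the unit vector
$$\chi(a):\ s\mapsto\big(\sqrt{1-s}\;e^{2\pi\mathrm i sa},\ \sqrt s\;e^{-2\pi\mathrm i(1-s)a}\big).$$
Then $\langle\chi(a'+a),\chi(a')\rangle=\kappa(a)$, where
$$\kappa(a):=\frac1\omega\int_0^\omega\big[(1-s)\cos(2\pi sa)+s\cos(2\pi(1-s)a)\big]\,ds .$$

**Lemma C.1.** For all $a$, $|\kappa'(a)|\le2\pi\omega|\sin\pi a|$. If $|a|\ge1/\omega$, then $\kappa(a)\le1/4$.

*Proof.* The derivative of the integrand with respect to $a$ is
$$-2\pi s(1-s)\big[\sin(2\pi sa)+\sin(2\pi(1-s)a)\big]=-4\pi s(1-s)\sin(\pi a)\cos(\pi(1-2s)a).$$
Its absolute value is at most $4\pi s|\sin\pi a|$, which proves the first claim. The integrand itself is at most $\cos(2\pi sa)+2s$. For $|a|\ge1/\omega$ this gives
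$$\kappa(a)\le\frac{\sin(2\pi\omega a)}{2\pi\omega a}+\omega\le\frac1{2\pi}+\omega\le\frac14.\qquad\blacksquare$$

Let $e_1,\dots,e_N$ be the standard basis of $\mathbb R^N$. For $n\in\mathbb Z$ and distinct $j,i\in[N]$, define the path
$$p^{n,j,i}(\lambda):=\Big(\chi(n+\lambda),\ \theta\cos\tfrac{\pi\lambda}2\,e_j+\theta\sin\tfrac{\pi\lambda}2\,e_i\Big),\qquad0\le\lambda\le1 .$$
It advances the clock from $n$ to $n+1$ and changes the label from $j$ to $i$. For such a path $p$, write $p_l:=p(l/L)$ and $v_l(p):=p_{l-1}-p_l$.

**Lemma C.2.** Let $p=p^{n,j,i}$ and $q=p^{n',j',i}$ have the same final label. For $1\le l\le L$ and $0\le m\le L$,
$$\langle v_l(p),q_m\rangle\le\varepsilon\,(l-m)_+ .$$
Moreover, $\|v_l(p)\|^2\le2\varepsilon$, and $\langle v_l(p),\cdot\rangle\ge-\varepsilon$ on the segment $[p_{l-1},p_l]$.

*Proof.* The $e_j$-coordinate of $v_l(p)$ is nonnegative, and its $e_{j'}$-coordinate vanishes if $j'\ne j$. Replacing $j'$ by $j$ can thus only increase the inner product, so we assume $j'=j$. Then $\langle p(\lambda),q(\lambda')\rangle=\psi(\lambda'-\lambda)$, where
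$$\psi(a):=\kappa(n'-n+a)+\theta^2\cos\tfrac{\pi a}2 .$$
Consequently,
$$\langle v_l(p),q_m\rangle=\psi\big(\tfrac{m-l+1}L\big)-\psi\big(\tfrac{m-l}L\big).$$
Since $n'-n$ is an integer, Lemma C.1 gives $|\kappa'(n'-n+a)|\le2\pi^2\omega|a|$.

For $0\le a\le1$ we get $\psi'(a)\le2\pi^2\omega\,(a-\sin\frac{\pi a}2)\le0$, which settles the case $m\ge l$. For all $a$ we get $|\psi'(a)|\le(2\pi^2+\pi^3)\omega|a|\le51\omega|a|$, which settles the case $m<l$.

All vertices have the same norm, so
$$\tfrac12\|v_l(p)\|^2=\langle v_l(p),p_{l-1}\rangle=-\langle v_l(p),p_l\rangle.$$
The remaining claims follow from the case $q=p$, $m=l-1$. $\blacksquare$

### C.2 The Tasks

Let $Y$ be the real span of the vectors $\chi(m/L)$ for $m=0,\dots,kL$. The parameter vector is
$$x=(y,b,z)\in Y\times\mathbb R^N\times\mathbb R^N,$$
so $d\le k^2+2N+1$.

**The part that drives the clock.** Let $u:=\eta\lceil1/\eta\rceil\in[1,2)$ and $w_l:=2^lu$. Define the convex function
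$$\varphi_i(y,b):=\max\Big\{0,\ \max_{0\le n<k,\ j\ne i,\ l\in[L]}\frac{\langle v_l(p^{n,j,i}),(y,b)\rangle}{w_l}\Big\}.$$
Let $q_m\in Y\times\mathbb R^N$ be a vertex of any path with final label $i$. Lemma C.2 and the inequality $(l-m)2^{-(l-m)}\le\frac12$ give
$$\varphi_i(q_m)\le\varepsilon/w_{m+1},\qquad\text{and}\qquad\varphi_i(q_m)=0\ \text{ if } m=L. \tag{10}$$

**The part that creates loss.** Set
$$\mu:=k\Big(1-\frac1N\Big),\qquad\sigma:=1+4\sqrt{k/N},\qquad n_0:=\Big\lfloor\mu-\sigma-\frac1\omega\Big\rfloor,$$
$$W:=2\sigma+\frac1\omega+1,\qquad\gamma:=(224\,W)^{-1/2}.$$
Let $\mathcal C\subset Y$ be the convex hull of $0$ and the points $\chi(m/L)$ with integer $0\le m\le n_0L$. If $n_0<0$, then $\mathcal C=\{0\}$.

The function $h(y):=\operatorname{dist}(y,\mathcal C)$ is convex and $1$-Lipschitz, and $h(y)\le\|y\|$. If $n\ge n_0+1/\omega$, Lemma C.1 gives $\langle\chi(n),\cdot\rangle\le1/4$ on $\mathcal C$. Hence, for $n\in\{0,\dots,k\}$,
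$$h(\chi(n))\ge3/4\qquad\text{whenever }n\ge n_0+1/\omega. \tag{11}$$

**The losses.** Consider the closed convex set
$$Z_i:=\{(y,b,z):\ z_j=0\text{ for all }j\ne i,\ \ z_i\ge\gamma h(y)\}.$$
Let $\Phi_i(x):=\varphi_i(y,b)$ on $Z_i$ and $\Phi_i:=+\infty$ elsewhere. Task $i$ is the Moreau envelope
$$f_i(x):=\min_{x'}\Big\{\Phi_i(x')+\tfrac12\|x-x'\|^2\Big\}.$$
The envelope of a proper closed convex function is convex and $1$-smooth, and $x-\nabla f_i(x)$ is the minimizing $x'$ [Bauschke and Combettes, 2011, Chapter 12]. Also $f_i\ge0=f_i(0)$, so these tasks form an instance of (1). We record that
$$x-\nabla f_i(x)\in Z_i,\qquad f_i(x)\ge\tfrac12\sum_{j\ne i}z_j^2. \tag{12}$$

For $n\in\{0,\dots,k\}$, let $\gamma_n:=\gamma$ if $n>n_0$ and $\gamma_n:=0$ otherwise. The *reference states* are
$$R(n,i):=(\chi(n),\ \theta e_i,\ \gamma_ne_i).$$
Each $R(n,i)$ lies in $Z_i$, and its first two blocks form the last vertex of a path $p^{n-1,j,i}$. By (10), $R(n,i)$ minimizes $f_i$. We start at $x^0:=R(0,1)$, which satisfies $1\le\|x^0\|^2\le2$.

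### C.3 Gradient Descent Tracks the Reference States

**Lemma C.3.** Suppose that $\Phi_i\ge\langle g,\cdot\rangle$ everywhere. Then for all $x$ and $\bar x$,
$$\|(x-\eta\nabla f_i(x))-(\bar x-\eta g)\|^2\le\|x-\bar x\|^2+2\eta\,\Delta,$$
where $\Delta:=f_i(\bar x)-\langle g,\bar x\rangle+\frac12\|g\|^2$.

*Proof.* Let $F:=f_i-\langle g,\cdot\rangle$ and $\zeta:=\nabla F(x)$. The hypothesis and the definition of $f_i$ give $F\ge-\frac12\|g\|^2$. By smoothness and convexity,
$$-\tfrac12\|g\|^2\le F(x-\zeta)\le F(x)-\tfrac12\|\zeta\|^2\le F(\bar x)+\langle\zeta,x-\bar x\rangle-\tfrac12\|\zeta\|^2 .$$
Thus $\langle\zeta,x-\bar x\rangle\ge\frac12\|\zeta\|^2-\Delta$, and
$$\|x-\bar x-\eta\zeta\|^2\le\|x-\bar x\|^2+2\eta\Delta-\eta(1-\eta)\|\zeta\|^2.\qquad\blacksquare$$

**Lemma C.4.** For $0\le n<k$, $j\ne i$ and every $x$,
$$\|T_ix-R(n+1,i)\|^2\le\|x-R(n,j)\|^2+7\varepsilon L+7\gamma_{n+1}^2 .$$

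*Proof.* Let $p:=p^{n,j,i}$ and $\hat\gamma:=\gamma_{n+1}\ge\gamma_n$. Every point $(p_l,\hat\gamma e_i)$ lies in $Z_i$. Indeed, if $n+1\le n_0$, its clock component lies in $\mathcal C$. Otherwise $\hat\gamma=\gamma$ and $h\le1$ at that component. By convexity, the segments between these points also lie in $Z_i$.

Alongside gradient descent, we move a point $\bar x$ from $R(n,j)$ to $R(n+1,i)$ by steps $\bar x\leftarrow\bar x-\eta g$. We apply Lemma C.3 at every step.

*Stage 0.* Take $\lceil1/\eta\rceil$ steps with
$$g=\big(0,\ 0,\ (\gamma_ne_j-\hat\gamma e_i)/u\big).$$
This moves $\bar x$ along the segment from $(p_0,\gamma_ne_j)$ to $(p_0,\hat\gamma e_i)$. On $Z_i$ we have $\langle g,\cdot\rangle\le0\le\Phi_i$, so Lemma C.3 applies. Using $x'=(p_0,\hat\gamma e_i)$ in the envelope, together with (10), we find
$$f_i(\bar x)\le\frac\varepsilon{2u}+\hat\gamma^2,\qquad-\langle g,\bar x\rangle\le\frac{\hat\gamma^2}u,\qquad\tfrac12\|g\|^2\le\frac{\hat\gamma^2}{u^2}.$$
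The step sizes in this stage sum to $u$. The squared distance therefore grows by at most
$$\varepsilon+(2u+2+2/u)\hat\gamma^2\le\varepsilon+7\hat\gamma^2.$$

*Stage $l$, for $l=1,\dots,L$.* Take $2^l\lceil1/\eta\rceil$ steps with $g=(v_l(p)/w_l,\,0)$. This moves $\bar x$ along the segment from $(p_{l-1},\hat\gamma e_i)$ to $(p_l,\hat\gamma e_i)$. The definition of $\varphi_i$ gives $\Phi_i\ge\langle g,\cdot\rangle$. By (10), convexity and Lemma C.2,
$$f_i(\bar x)\le\Phi_i(\bar x)\le\frac\varepsilon{w_l},\qquad-\langle g,\bar x\rangle\le\frac\varepsilon{w_l},\qquad\tfrac12\|g\|^2\le\frac\varepsilon{w_l^2}\le\frac\varepsilon{w_l}.$$
The step sizes in this stage sum to $w_l$, so the squared distance grows by at most $6\varepsilon$.

The step sizes of all stages sum to $u(2^{L+1}-1)<2^{L+2}\le\tau$, so the stages fit within the budget. At their end, $\bar x=R(n+1,i)$ minimizes $f_i$. By (7), the remaining gradient steps do not increase the distance to this point. The total growth is at most $\varepsilon+6\varepsilon L+7\hat\gamma^2\le 7\varepsilon L+7\hat\gamma^2$. $\blacksquare$

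### C.4 Proof of Theorem 5.1

Put $i_0:=1$, and let $B$ be the number of rounds $t\in[k]$ with $i_t\ne i_{t-1}$. Lemma C.4 applies in each such round. In every other round the current reference state minimizes the current task, so the distance to it does not grow. Therefore
$$\|x^k-R(B,i_k)\|^2\le7\varepsilon Lk+7\gamma^2(B-n_0)_+ . \tag{13}$$

**The clock arrives on time.** Let $\mathcal A$ be the event $|B-\mu|\le\sigma$. With replacement, $B\sim\mathrm{Bin}(k,1-1/N)$ has variance at most $k/N$, so Chebyshev's inequality gives $\mathbb P(\mathcal A)\ge15/16$. Without replacement, both $B$ and $\mu$ lie in $[k-1,k]$, so $\mathcal A$ always holds.

On $\mathcal A$ we have $1/\omega\le B-n_0\le W$. The right-hand side of (13) is then at most $\frac1{32}+\frac1{32}=\frac1{16}$. Write $x^k=(y^k,b^k,z^k)$. By (11),
$$h(y^k)\ge\tfrac34-\tfrac14=\tfrac12\qquad\text{on }\mathcal A.$$

**The last task harms all the others.** By (12), a gradient step on $f_i$ replaces $x$ by $(1-\eta)x+\eta x'$ for some $x'\in Z_i$. Hence all coordinates of $z$ stay nonnegative throughout the run.

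The function $V(x):=\gamma h(y)-z_{i_k}$ is convex and nonpositive on $Z_{i_k}$. Each step $x\mapsto x^+$ of the last round thus satisfies $V(x^+)\le(1-\eta)V(x)$. Since $V(x^{k-1})\le\gamma\|x^{k-1}\|\le\sqrt2\,\gamma$,
$$V(x^k)\le\sqrt2\,\gamma\,e^{-\tau}\le\gamma/4 .$$
On $\mathcal A$ it follows that $z^k_{i_k}\ge\gamma/4$. By (12),
$$f_i(x^k)\ge\gamma^2/32\qquad\text{for every }i\ne i_k .$$

**Taking expectations.** The fraction of rounds $t$ with $i_t\ne i_k$ lies in $[0,1]$. Under either ordering its mean is at least $(1-\frac1k)(1-\frac1N)\ge\frac14$. Hence
$$\mathcal F_k\ge\Big(\frac14-\frac1{16}\Big)\frac{\gamma^2}{32},\qquad\mathbb E\bar f(x^k)\ge\frac{15}{16}\cdot\frac12\cdot\frac{\gamma^2}{32}.$$
Finally, $\min\{k,\Lambda/4\}\le L\le k$ gives
$$W=3+8\sqrt{k/N}+12000\,k/L\le12011\max\{k/L,\sqrt{k/N}\}\le48044/r .$$
Thus $\gamma^2=1/(224W)$ is at least an absolute constant times $r$. $\blacksquare$

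## D More Related Work

**Other models of forgetting.** Evron et al. [2023] reduce weakly regularized continual classification to projections onto convex sets. Jung et al. [2025] analyze sequential gradient descent for linear classification. Cai and Diakonikolas [2025] study incremental gradient and proximal updates on convex tasks that are visited in epochs. Cao et al. [2026] and Zheng et al. [2026] allow several steps per task on general smooth losses, with bounds expressed through gaps between task optima or gradient alignment along the trajectory. Schliserman et al. [2026] exhibit catastrophic forgetting in homogeneous models, where the solution sets are nonconvex. Theorem 5.1 uses only convex losses and a random order.

**Geometry of gradient trajectories.** Gupta et al. [2021] bound the path length of gradient descent in terms of the dimension or the condition number. Proposition 3.1 bounds displacement in terms of the budget and the progress. Convex functions with prescribed trajectories or sublevel sets were built by Durand-Cartagena and Lemenant [2019] and Bolte and Pauwels [2022]. In our construction one function must approximately follow many paths at once. For each fixed $s$, the curve $\chi$ is parallel transport around a loop of states of a two-level system, and its advance per loop is the geometric phase of Berry [1984].
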